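# The Price of Rare Switching in Bandits with Delayed Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic $K$-armed bandit in which rewards arrive after i.i.d. delays from one unknown distribution, and the learner sees only the sum arriving at each step. The standard algorithms for this problem switch arms rarely. We determine what this choice costs. Suppose that the horizon is $T$, the median delay is at most $\sqrt{T/K}$, the mean delay is at most $D\le T^{7/8}$, and $S\ge CK\log^6T$ switches are allowed. Then, up to logarithmic factors, the minimax regret over rewards in $[0,1]$ is
$$\sqrt{KT}+(DT)^{1/3}\sqrt{K/S}.$$
Under the same median condition and for every $D\le T$, the number of switches necessary and sufficient for regret of order $\sqrt{KT}$ is $K+(D^2/T)^{1/3}$, again up to logarithmic factors. This can be as large as $T^{1/3}$ with two arms. The algorithm attaining these bounds needs no information about the delay distribution.

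## 1 Introduction

An advertiser often sees only total sales and cannot tell which advert caused which purchase. Many customers respond quickly, while some take weeks. Pike-Burke, Agrawal, Szepesvári and Grünewälder [14] modelled this as a bandit with delayed anonymous feedback. Their algorithm plays each arm for long stretches, so that most of the feedback in a stretch comes from the arm being played. It makes $O(K\log T)$ switches, and for fixed gaps its regret is $O(\log T+\sqrt{E[\tau]\log T}+E[\tau])$, where $\tau$ is the delay. They left lower bounds open.

We ask how far the dependence on $E[\tau]$ can be improved when the delay distribution is common to all arms. Up to logarithmic factors, the linear term needs only the median delay. The remaining dependence on the mean is governed by the number of switches. For heavy-tailed delays, no rarely switching algorithm can remove it, but frequent switching can. Table 1 summarizes the results.

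| Switches | Worst-case regret | Status |
|---|---|---|
| $K$ | $\sqrt{KT}+KD$ | upper bound of [15] |
| $K$ | $\sqrt{KT}+(DT)^{1/3}$ | optimal (this paper) |
| $S\ge K$ | $\sqrt{KT}+(DT)^{1/3}\sqrt{K/S}$ | optimal (this paper) |
| $K+(D^2/T)^{1/3}$ | $\sqrt{KT}$ | fewest possible switches (this paper) |

*Table 1: Regret for median delay at most $\sqrt{T/K}$ and mean delay at most $D\le T^{7/8}$. Logarithmic factors are omitted in both the switches and the regret.*

The difficulty with long stretches is that late rewards accumulate. Even if all arms are identical, the expected observation rises with time in proportion to $P(\tau<t)$. This unknown monotone trend can mask the difference between two arms, except near a time at which the learner switches between them. A comparison over windows of length $w$ around a random switch has noise of order $w^{-1/2}$ and trend of order $wD/T^2$. At the best $w$, one switch therefore has accuracy $(D/T^2)^{1/3}$. Averaging over $S/K$ switches per arm suggests the rate above. We prove that this rate is attainable and that, for $D\le T^{7/8}$, no adaptive policy improves on it.

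### 1.1 Related work

The closest work is [14] and its later version [15], which proves worst-case regret $O(\sqrt{KT\log K}+KE[\tau]\log T)$ given a bound on the mean delay. Wang, Wang and Huang [17] remove the need for prior knowledge by using stretches of growing length. None of these papers proves a delay-dependent lower bound. Adversarial anonymous feedback is studied in [5].

When rewards are labelled with their arms, the delay costs an additive term [10], and the median can replace the mean [13]. Heavy tails also raise the regret in [8], but there the cause is that different arms have different delay distributions. Without delay, $O(K\log\log T)$ switches suffice for near-optimal worst-case regret, and the effect of smaller budgets is understood [4, 16].

Several of our tools have earlier sources. Hiding a gap behind a random walk, so that only switches are informative, is due to [4, 6] in the adversarial setting. Our rewards are i.i.d., so the walk has to be monotone and has to be produced by the delay distribution. Gan [9] uses random switching times, with extra weight on nearby observations, for adversarial bandits with switching costs. We also use rounding to Bernoulli observations [1], randomization against an action-independent confounder [12], and Poisson approximation in relative entropy [11].

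## 2 Problem definition

There are $K$ arms and a horizon $T\ge 8$, with $2\le K\le T$. Arm $j$ has i.i.d. rewards $R_{s,j}\in[0,1]$ with mean $\mu_j$. Write $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. The delays $\tau_1,\tau_2,\ldots\in\{0,1,\ldots\}$ are i.i.d., and all rewards and delays are independent. At time $t$ the learner plays $j_t$ and observes
$$X_t=\sum_{s\le t}R_{s,j_s}\,\chi\{s+\tau_s=t\},$$
where $\chi$ is the indicator function. The regret is $\mathrm{Reg}_T=\sum_{t\le T}\Delta_{j_t}$.

A policy, possibly randomized, has *budget* $S$ if $j_t\ne j_{t-1}$ at most $S$ times, whatever it observes. For an integer $d\ge1$ and $1\le D\le T$, let $\mathcal I(d,D)$ be the class of instances with
$$P(\tau<d)\ge\tfrac12,\qquad E[\min(\tau,T)]\le D.$$
Our hard instances satisfy $E[\tau]\le D$, so the results are the same if the mean replaces the truncated mean.

Throughout, $F(t)=P(\tau<t)$, $M=\lceil\log_2T\rceil$ and $L=4M$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log T$.

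## 3 Elimination with randomized switches

The algorithm switches to random arms at random times and scores each arm by the change in feedback around those times. It tries all dyadic window lengths and clipping levels, so it needs neither $d$ nor $D$. Let $\psi(x)=\max(-1,\min(1,x))$, and let $\bar B$ be the largest power of two not exceeding $S/(3M)$.

**Algorithm 1.** Replace every observation by a bit $Y_t\sim\mathrm{Bernoulli}(\min(1,X_t/L))$. Start with all arms active. For rounds $m=2,3,\ldots$, until time $T$, set $n_m=2^m$, let $k$ be the number of active arms, and start by playing any active arm.

1. **Play.** For each power of two $B\le\min(\bar B,n_m/4)$, including $B=1$, run a *segment* of $n_m$ steps, divided into $B$ equal *cells*. In cell $b$, draw a time $t_b$ uniformly from the second quarter of the cell, and independently draw a uniform active arm $a_b$. Switch to $a_b$ at time $t_b$.
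2. **Score.** For each segment with $B\ge4LK$, each power of two $w\le n_m/(4B)$ with $w\ge1$, and each $\theta\in\{2^i:|i|\le M\}$, compute
$$Z_b=\frac Lw\Big(\sum_{t=t_b}^{t_b+w-1}Y_t-\sum_{t=t_b-w}^{t_b-1}Y_t\Big),\qquad W_j=\sum_{b=1}^B\chi\{a_b=j\}\,\psi(Z_b/\theta).$$
3. **Eliminate.** At the end of the round, remove arm $j$ if $W_j<\max_iW_i-4\sqrt{LB/k}$ for some $(B,w,\theta)$. The maximum is over active arms.

Only rounds $m\le M$ can begin. Each has at most $M$ segments and at most $1+2\bar B\le3\bar B$ switches. Hence the algorithm has budget $S$.

## 4 Upper bound

### 4.1 High confidence bounds

Clipping protects the scores against sudden jumps in the trend. On raw observations it could bias the comparison of two arms with different variances. Rounding prevents this: as long as at most $L$ rewards arrive together, the law of the bits depends on the reward distributions only through their means.

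Let $\delta_m$ be the largest gap of an arm active in round $m$, and put
$$r_m=M\sum_{i=2}^mn_i\delta_i.$$
Then $r_m$ bounds the regret through round $m$.

**Lemma 1.** *On any instance in $\mathcal I(d,D)$, the following holds with probability at least $1-6/T^2$. For every completed round $m$ and every scored pair $(B,w)$ with $w\ge2d+32L$,*
$$\delta_{m+1}\le\frac1T+C\sqrt{\frac{MK}{B}}\left(\frac{r_m+wV_m}{n_m}+\frac{M^{3/2}}{\sqrt w}\right),\qquad V_m=P(\tau\ge n_m/2).$$

**Proof:** See Appendix A.1. The terms in the bracket account for earlier suboptimal plays, the trend, and the noise. □

### 4.2 Regret bounds

**Theorem 2.** *Let $S\ge CKM^6$. On every instance in $\mathcal I(d,D)$, Algorithm 1 satisfies*
$$E[\mathrm{Reg}_T]\le CM^7\left(Kd+\sqrt{KT}+(DT)^{1/3}\sqrt{K/S}\right).$$
*If every nonzero gap is at least $\Delta$, it also satisfies*
$$E[\mathrm{Reg}_T]\le CM^{14}\left(Kd+\frac K\Delta+\sqrt{\frac D\Delta}\,\Big(\frac KS\Big)^{3/4}\right).$$

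**Proof:** See Appendix A.2, where $w$ and $B$ are chosen to balance the terms of Lemma 1. □

Suppose only that $E[\tau]\le D$. We may then take $d=\lceil2D\rceil$, and $(DT)^{1/3}\le\max(D,\sqrt T)$. So the first bound is never worse than that of [15], up to logarithmic factors.

## 5 Lower bound

### 5.1 General framework

We need reward distributions for which playing a better arm has the same immediate effect as receiving more late rewards. The two effects must agree in distribution, since the learner may use any statistic. We first construct integer rewards and later scale them into $[0,1]$.

Let $\rho(x)=\frac34\,4^{-x}$ for $x=0,1,\ldots$. For a finite measure $\Lambda$ on the nonnegative integers, let $\mathrm{CP}(\Lambda)$ be the law of the sum of the points of a Poisson process with intensity $\Lambda$. For $h\ge0$ define
$$Q_h=\rho*\mathrm{CP}(h\rho).$$
This is the law of $G_0+\cdots+G_N$, where the $G_i$ are i.i.d. from $\rho$ and $N$ is an independent $\mathrm{Poisson}(h)$ variable. For a signed measure $\eta$, write $\|\eta\|=\sum_{x\ge1}2^x|\eta(x)|$.

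**Lemma 3.** *If $\|\Lambda-\Lambda'\|\le1$, then*
$$KL\big(\rho*\mathrm{CP}(\Lambda),\,\rho*\mathrm{CP}(\Lambda')\big)\le8\|\Lambda-\Lambda'\|^2.$$
*Moreover, $KL(Q_h,Q_{h'})\le5(h-h')^2$ for $|h-h'|\le1$, and $\|Q_\epsilon-Q_0\|\le5\epsilon$ for $0\le\epsilon\le\frac12$.*

**Proof:** See Appendix B.1. □

Fix an integer $1\le n\le T$, numbers $v\in(0,\frac13]$ and $\epsilon\in(0,\frac12]$, and a special arm $j$. Call a vector $q=(q_1,\ldots,q_{n-1})$ *admissible* if every $q_u\in[v/(2n),v/n]$. Define the delay distribution by
$$P(\tau=0)=1-v,\qquad P(\tau=u)=(1-v)q_u\quad(1\le u<n),$$
with the remaining mass at $n$.

Let $\nu_h(x)=Q_h(x)/(1-v)$ for $x\ge1$, with the remaining mass at zero. This is a probability distribution for $h\le\frac12$, because $1-Q_h(0)=1-\frac34e^{-h/4}\in[\frac14,\frac38]$. Arm $j$ draws an integer $R$ from $\nu_\epsilon$, and every other arm draws it from $\nu_0$. The actual reward is $\min(R,L)/L$.

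**Lemma 4.** *There is an absolute constant $c_1\in(0,\frac14]$ with the following property. Suppose that $S\ge1$, $v\le c_1/M$, $\epsilon\le\frac12$ and*
$$\epsilon^2\le c_1\min\left\{\frac{K}{MS\,(n/v)^{2/3}},\ \frac{K^2}{v^2n}\right\}.\tag{1}$$
*All suboptimal arms in the construction have the same gap, which is at least $\epsilon/(8L)$. For every policy with budget $S$, there are $j$ and an admissible $q$ for which $E[\mathrm{Reg}_T]\ge n\epsilon/(128L)$.*

**Proof:** See Appendix B.2. We replace the late rewards by a compound Poisson stream and let its intensity follow a random walk. The first condition in (1) limits the information gained at switches. The second limits the information carried by the special arm's own late rewards. □

### 5.2 Regret bounds

**Theorem 5.** *Let $S\ge K$ and $1\le D\le T$, and fix any policy with budget $S$.*

*(a) Put $\bar D=\min\{D,\ T^{7/8}(KS)^{3/8}\}$. There is an instance with $\tau\le T$ and $P(\tau>0)\le D/(2T)$ on which*
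$$E[\mathrm{Reg}_T]\ge c\left(\sqrt{KT}+M^{-2}(\bar DT)^{1/3}\sqrt{K/S}\right).$$

*(b) Let $0<\Delta\le\min\{D^{-1/2},1/(64M)\}$. There is an instance with $P(\tau=0)\ge\frac12$, $E[\tau]\le D$ and all nonzero gaps at least $\Delta$, on which*
$$E[\mathrm{Reg}_T]\ge c\min\left\{T\Delta,\ \frac K\Delta+M^{-3}\sqrt{\frac D\Delta}\,\Big(\frac KS\Big)^{3/4}\right\}.$$

**Proof:** We use the classical lower bound without delay [2, Appendix A]. For $\Delta\le\frac14$, every policy has regret at least $c\min(T\Delta,K/\Delta)$ on some Bernoulli instance with one mean $\frac12+\Delta$ and all other means $\frac12$. Taking $\Delta=\frac14\sqrt{K/T}$ gives $c\sqrt{KT}$.

(a) It remains to obtain the second term. Take
$$n=T,\qquad v=\frac{c_1\bar D}{MT},\qquad \epsilon^2=\frac{c_1K}{MS(T/v)^{2/3}}\le\frac14.$$
The second condition in (1) follows from $v^{8/3}T^{1/3}\le KS$, which holds by the definition of $\bar D$. Lemma 4 gives regret at least $cM^{-11/6}(\bar DT)^{1/3}\sqrt{K/S}$.

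(b) For a small constant $c_3$, let
$$n=\min\Big\{T,\ \big\lfloor c_3M^{-3}\sqrt D\,(K/S)^{3/4}\Delta^{-3/2}\big\rfloor\Big\}.$$
If $n\le K/\Delta^2$, the classical bound proves the claim. Otherwise $n\ge\Delta^{-2}\ge D$. Take $\epsilon=8L\Delta\le\frac12$ and $v=c_2D/(Mn)$, with $c_2\le c_1$. Then $E[\tau]\le vn\le D$, and
$$\epsilon^2v^2n\le1024\,c_2^2,\qquad \epsilon^2\,\frac{MS}{K}\Big(\frac nv\Big)^{2/3}\le1024\,c_2^{-2/3}c_3^{4/3}.$$
Choosing first $c_2$ and then $c_3$ small enough gives (1). Lemma 4 yields regret at least $n\Delta/16$, which proves the claim. □

Both instances belong to $\mathcal I(d,D)$ for every $d\ge1$. For $S\ge CKM^6$, Theorems 2 and 5 therefore match up to logarithmic factors in two settings:

- in the worst case, when $d=O(\sqrt{T/K})$ and $D\le T^{7/8}(KS)^{3/8}$;
- over gaps at least $\Delta$, when $d\le1/\Delta$, $\Delta$ is as in (b), and $T$ is large enough that the minimum in (b) is its second entry.

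## 6 The number of switches needed

The next result holds over the whole range of $D$.

**Corollary 6.** *Let $1\le D\le T$ and $d=O(\sqrt{T/K})$. A budget of $CKM^6+(D^2/T)^{1/3}$ suffices for regret $\tilde O(\sqrt{KT})$ on $\mathcal I(d,D)$. Conversely, suppose that a policy with budget $S$ has expected regret at most $A\sqrt{KT}<T/2$ on $\mathcal I(1,D)$, where $A\ge1$. Then*
$$S+1\ge c\left(K+\frac{(D^2/T)^{1/3}}{(AM^2)^{8/3}}\right).$$

**Proof:** The first claim follows from Theorem 2. For the second, consider instances without delay in which one arm pays 1 and the others pay 0. While it sees only zeros, the policy tries at most $S+1$ arms. Its average regret over these instances is at least $T(1-(S+1)/K)$, so $S+1>K/2$.

Now apply Theorem 5(a) with budget $S'=\max(S,K)\le2(S+1)$. If $\bar D=D$, rearranging gives $S'\ge c(D^2/T)^{1/3}/(AM^2)^2$. Otherwise the theorem gives
$$cM^{-2}(KT)^{5/8}S'^{-3/8}\le A\sqrt{KT},$$
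so $S'\ge c(KT)^{1/3}/(AM^2)^{8/3}$. Since $KT\ge D^2/T$, the claim follows in both cases. □

**A large mean.** Take two arms, $d=1$ and $D=T^{3/4}$, and ignore logarithmic factors. The guarantee of [15] is $T^{3/4}$. The best worst-case regret with polylogarithmically many switches is $T^{7/12}$. Regret $\sqrt T$ requires $T^{1/6}$ switches, and that many suffice.

**Polynomial tails.** Fix $K$ and $\alpha\in[0,1)$, and consider all delays with $P(\tau\ge t)\le\frac12t^{-\alpha}$ for $t\ge1$. Theorem 2 applies with $d=1$ and $D=O_\alpha(T^{1-\alpha})$. The instance of Theorem 5(a) with $D=T^{1-\alpha}$ lies in this class. Hence polylogarithmically many switches can give regret $\tilde O(\sqrt T)$ if and only if $\alpha\ge\frac12$. For $\alpha<\frac12$, the number needed is $\tilde\Theta(T^{(1-2\alpha)/3})$.

**The role of anonymity.** In our hard instances, each play reports immediately with probability at least $\frac12$. If each report identified its play, a learner could run Improved UCB [3], repeating each requested play until it reports immediately. This would give regret $\tilde O(\sqrt{KT})$ with $O(K\log T)$ switches.

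## 7 Conclusion

We have determined, up to logarithmic factors, the trade-off between switching and regret for arm-independent anonymous delays with median $O(\sqrt{T/K})$, mean at most $T^{7/8}$, and $S\ge CK\log^6T$. For heavy-tailed delays, every rarely switching algorithm loses a power of $T$.

Some questions remain. When $D>T^{7/8}(KS)^{3/8}$, our regret bounds do not match, although Corollary 6 still applies. For two arms, $D=T$ and polylogarithmic $S$, they place the regret between $T^{5/8}$ and $T^{2/3}$. Our lower bound uses rewards with more than two values, and we make no such claim for Bernoulli rewards. We have not optimized the logarithmic factors or the term $Kd$.

# Appendix

## A Upper Bound

We use Freedman's inequality [7] in the following form. Suppose that a martingale starts at zero, has increments bounded by $a$ in absolute value, and has total conditional variance at most $\sigma^2$. Then its final value exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sigma^2+2ax/3))$.

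### A.1 Proof of Lemma 1

**Step 1: Fixing the delays.** Let $A_t=\#\{s:s+\tau_s=t\}$, so that $E[A_t]=F(t)$. Consider the following conditions, for all $t\le T$ and all integer intervals $I\subseteq[1,T]$.

- (G1) $A_t\le L$.
- (G2) If $|I|\ge L$, then $\big|\sum_{t\in I}(A_t-F(t))\big|\le2\sqrt{L|I|}$.
- (G3) If $|I|\ge2d+32L$, then at least $|I|/8$ plays made in $I$ are delivered in $I$.

The variable $A_t$ is a sum of independent indicators with total mean at most 1. So (G1) fails at $t$ with probability at most $1/(L+1)!\le2^{-L}$.

The sum $\sum_{t\in I}A_t$ is also a sum of independent indicators, and its variance is at most $|I|$. So (G2) fails for $I$ with probability at most $2e^{-L}$.

In (G3), each of the first $\lceil|I|/2\rceil$ plays is delivered in $I$ with probability at least $\frac12$. By Chernoff's bound, (G3) fails for $I$ with probability at most $e^{-|I|/32}\le e^{-L}$.

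All the conditions therefore hold with probability at least $1-4/T^2$. From now on, fix delays that satisfy them.

The rewards delivered at time $t$ have not influenced any earlier observation, and $X_t\le L$ by (G1). We may therefore generate the algorithm's history, with the correct law, by setting
$$Y_t=\chi\Big\{U_t\le\frac1L\sum_{s:\,s+\tau_s=t}\mu_{j_s}\Big\},\tag{2}$$
where the $U_t$ are independent and uniform on $[0,1]$.

**Step 2: Validity of the tests.** Fix a round and a scored triple $(B,w,\theta)$. Both windows of $Z_b$ lie inside cell $b$. Let $\mathcal H_b$ be the history before this cell. Let $Z_b^j$ be the value that $Z_b$ would take if $a_b=j$, with the same $t_b$ and the same variables $U_t$. Put
$$g_b(j)=E[\psi(Z^j_b/\theta)\mid\mathcal H_b].$$
Fix an optimal arm $*$. By (2), $Z_b^j\le Z_b^*$, and hence $g_b(j)\le g_b(*)$.

Given $\mathcal H_b$, the $b$th summand of $W_j$ has mean $g_b(j)/k$, variance at most $1/k$, and absolute value at most 1. Since $B/k\ge4L$, Freedman's inequality gives
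$$\Big|W_j-\frac1k\sum_bg_b(j)\Big|\le2\sqrt{LB/k}\tag{3}$$
except with probability $2e^{-L}$. There are at most $KM^5$ choices of round, triple and arm, and $M^5e^{-4M}\le8^{-M}$ for $M\ge3$. So (3) holds for all of them except with probability $2/T^2$.

On this event, arm $*$ is never eliminated, and every arm $j$ that survives the round satisfies
$$\sum_b\big(g_b(*)-g_b(j)\big)\le8\sqrt{LBK}.\tag{4}$$

**Step 3: Most switching times are quiet.** Fix $m$, $B$ and $w$ as in the lemma, and write $n=n_m$. Let $\Gamma_t$ be the sum of the gaps of those plays from earlier rounds that are delivered at $t$. Then $\sum_t\Gamma_t\le r_m$. For each of the $n/4$ possible switching times $t$ in the segment, define
$$e(t)=F(t+w-1)-F(t-w)+\frac1w\sum_{u=t-w}^{t+w-1}\Gamma_u.$$
These numbers are determined when the round starts. All times in the segment exceed $n/2$, and each integer belongs to at most $2w$ of the windows. Hence
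$$\sum_te(t)\le2wV_m+2r_m.$$
Call $t$ *quiet* if $e(t)\le16(wV_m+r_m)/n$. At least half of the possible switching times are quiet, so
$$\sum_bP(t_b\text{ is quiet}\mid\mathcal H_b)\ge B/2.\tag{5}$$

**Step 4: Quiet times reveal the gap.** Condition on $\mathcal H_b$ and on a quiet $t_b$. In (2), write $\mu_{j_s}=\mu^*-\Delta_{j_s}$. Plays from the current round have gap at most $\delta_m$, and by (G2) each of the two windows receives at most $3w/2$ plays. Using (G2) again, for every active arm $i$,
$$|E[Z_b^i]|\le e(t_b)+4\sqrt{L/w}+3\delta_m.$$
Here $3\delta_m\le r_m/n$, since $M\ge3$.

The $2w$ bits defining $Z_b^i$ are conditionally independent. By Hoeffding's inequality, $Z^i_b$ is within $L^{3/2}/\sqrt w$ of its mean except with probability $2e^{-L}$. In that case
$$|Z_b^i|\le\theta_0:=\frac{17(wV_m+r_m)}n+\frac{2L^{3/2}}{\sqrt w}.$$
Since $r_m\le2Mn$ and $2^M\ge n\ge4Bw$, we have $2^{-M}\le\theta_0\le42M\le2^M$. So the algorithm uses some $\theta\in[\theta_0,2\theta_0]$. Fix this $\theta$.

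Let $j$ be a surviving arm with $\Delta_j\ge1/T$. We have $0\le Z_b^*-Z_b^j\le L$. By (2) and (G3), this difference has mean at least $\Delta_j/8$. Except with probability $4e^{-L}$, neither value is clipped. Therefore
$$E\big[\psi(Z_b^*/\theta)-\psi(Z_b^j/\theta)\big]\ge\frac{\Delta_j/8-4Le^{-L}}\theta\ge\frac{\Delta_j}{32\theta_0}.$$
When $t_b$ is not quiet, the difference is still nonnegative. By (5), the left side of (4) is at least $B\Delta_j/(64\theta_0)$. Thus $\Delta_j\le512\,\theta_0\sqrt{LK/B}$, which proves the lemma. □

### A.2 Parameter Choices and Proof of Theorem 2

The failure event of Lemma 1 contributes at most $6/T$ to the expected regret, so we work on its complement. Define
$$\phi(n)=Kd+\sqrt{Kn}+(Dn)^{1/3}\sqrt{K/S}.$$
Let $B_0$ be the smallest power of two that is at least $C_0KM^5$, where $C_0$ is a large absolute constant. Let $w_0$ be the smallest power of two that is at least $2d+32L$. The assumption on $S$ ensures that $B_0\le\bar B$.

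Consider a completed round $m$, and write $n=n_m$ and $V=V_m\le\min(1,2D/n)$. If $n<4B_0w_0$, then
$$r_{m+1}\le4Mn\le CM^7Kd.$$
Otherwise, let $w_1$ be the largest power of two not exceeding $\min\{n/(4B_0),(n/V)^{2/3}\}$, where the second entry is infinite if $V=0$. Choose
$$w=\max(w_0,w_1),\qquad B=\min\{\bar B,\ n/(4w)\}\ge B_0.$$
This pair is scored by the algorithm. Considering the cases $w=w_0$ and $w=w_1$ gives
$$wV\le w_0+n/\sqrt w.$$

If $B=n/(4w)$, then $\sqrt{K/B}\cdot n/\sqrt w=2\sqrt{Kn}$. If not, then $B=\bar B\ge S/(6M)$ and $w_1<n/(4B_0)$. As $n/(4B_0)$ is a power of two, this forces $w\ge\frac12(n/V)^{2/3}$, and so $n/\sqrt w\le2(Dn)^{1/3}$. In both cases,
$$\sqrt{K/B}\cdot n/\sqrt w\le C\sqrt M\,\phi(n).$$

Now $r_{m+1}=r_m+2Mn\delta_{m+1}$. Substituting Lemma 1 adds a multiple $CM^{3/2}\sqrt{K/B}$ of $r_m$, and this coefficient is at most $1/M$ when $C_0$ is large enough. Hence
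$$r_{m+1}\le(1+1/M)\,r_m+CM^{7/2}\phi(n_m).$$
There are at most $M$ rounds and $r_2\le4M$. So every round that begins satisfies
$$r_m\le\kappa\,\phi(n_m),\qquad\kappa=CM^7.\tag{6}$$
Since $n_m\le2T$, the first bound follows.

For the second bound, let $m$ be the last round that begins with a suboptimal arm active, and put $n=n_m$. If there is no such round, the regret is zero. By (6), the regret is at most $\kappa\phi(n)$, and also $n\Delta\le r_m\le\kappa\phi(n)$. We distinguish which of the three terms of $\phi(n)$ is largest.

- If it is the first, then $\phi(n)\le3Kd$.
- If it is the second, then $\sqrt n\le3\kappa\sqrt K/\Delta$, so $\phi(n)\le9\kappa K/\Delta$.
- If it is the third, then $n^{2/3}\le3\kappa D^{1/3}\sqrt{K/S}/\Delta$, so $\phi(n)\le3\sqrt{3\kappa}\,\sqrt{D/\Delta}\,(K/S)^{3/4}$.

This proves the second bound. □

## B Lower Bound

### B.1 Proof of Lemma 3

Let $\eta_+$ and $\eta_-$ be the positive and negative parts of $\Lambda-\Lambda'$ on $\{1,2,\ldots\}$. Mass at zero has no effect. Convolving two laws with the same law cannot increase their divergence, so it suffices to compare $\rho*\mathrm{CP}(\eta_+)$ with $\rho*\mathrm{CP}(\eta_-)$. Let $f_+$ and $f_-$ be their densities with respect to $\rho$.

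The shift of $\rho$ by $z$ has density $4^z\chi\{x\ge z\}$. Its $L^2(\rho)$ distance from the constant 1 is $\sqrt{4^z-1}$. Let $Z_\pm\sim\mathrm{CP}(\eta_\pm)$, and let $|\eta_\pm|$ denote total mass. By Minkowski's inequality,
$$\|f_\pm-1\|_{L^2(\rho)}\le E\big[2^{Z_\pm}\chi\{Z_\pm>0\}\big]=e^{-|\eta_\pm|}\big(e^{\|\eta_\pm\|}-1\big)\le2\|\eta_\pm\|.$$
Also $f_-\ge P(Z_-=0)\ge e^{-1/2}>\frac12$. The KL divergence is at most the chi-squared divergence, which is at most
$$2\|f_+-f_-\|^2_{L^2(\rho)}\le8\|\Lambda-\Lambda'\|^2.$$

The second claim follows because $\|\rho\|=\frac34$. For the third, couple $Q_0$ and $Q_\epsilon$ through $G_0$, so that they agree when $N=0$. Since $E[2^{G_0}]=\frac32$,
$$\|Q_\epsilon-Q_0\|\le\tfrac32(1-e^{-\epsilon})+\tfrac32e^{-\epsilon}(e^{3\epsilon/2}-1)\le5\epsilon.\qquad\square$$

### B.2 Proof of Lemma 4

Under the coupling just used, the truncated draw from $Q_\epsilon$ is never smaller than the truncated draw from $Q_0$. It is larger by at least 1 when $G_0=0$, $N\ge1$ and $G_1\ge1$. So the gap is at least
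$$\tfrac3{16}(1-e^{-\epsilon})/L\ge\epsilon/(8L).$$

Let $E_j$ be the event that arm $j$ is played at most $3n/(2K)$ times in the first $n$ steps. On $E_j$, at least $n/4$ plays are of other arms. It therefore suffices to find a special arm $j$ and an admissible $q$ with $P(E_j)\ge\frac14$.

We measure observations in units of $1/L$ and write
$$h_t=\epsilon\chi\{j_t=j\},\qquad H(t)=\sum_{u=1}^{t-1}q_u.$$
We run the policy for $n$ steps in three models.

- **Model I** is the instance of Section 5.1 without truncation of the rewards.
- **Model II** draws $X_t$, given the past and $j_t$, from $Q_{h_t}*\mathrm{CP}\big(\sum_{s<t}q_{t-s}Q_{h_s}\big)$.
- **Model III** draws $X_t$, given the past and $j_t$, from $Q_{H(t)+h_t}$.

For $h\le\frac12$ we have $\sum_x2^xQ_h(x)=\frac32e^{h/2}\le2$. So a reward exceeds $L$ with probability at most $4\cdot2^{-L}$. The actual instance is therefore within total variation distance $4T^{-3}<0.01$ of Model I.

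**Step 1: From Model I to Model II.** Fix $j$ and an admissible $q$. In Model I, play $s$ contributes a draw from $Q_{h_s}$ at lag zero. It delivers the value $x\ge1$ at lag $u\in[1,n-1]$ with probability $q_uQ_{h_s}(x)$.

Put $\alpha_s=1-Q_{h_s}(0)\in[\frac14,\frac38]$. For $s<t$, let $I_{s,t}$ indicate that play $s$ has not delivered a nonzero reward before time $t$. Given the arm played, its mean is
$$\pi_{s,t}=1-\alpha_s\big(1+H(t-s)\big)\ge\tfrac12.$$

Condition on the history up to the choice of $j_t$, together with the identities and values of all nonzero rewards delivered so far. The plays with $I_{s,t}=1$ then deliver nonzero rewards at time $t$ independently, with probabilities $\alpha_sq_{t-s}/\pi_{s,t}\le v/n$.

Divide the plays before $t$ into two types, according to whether they used arm $j$. Within a type, nonzero values have a fixed distribution, which is the same in both models. So we need only compare the numbers of deliveries. For one type, their means in Models I and II are
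$$\lambda=\sum_s\alpha_sq_{t-s}\frac{I_{s,t}}{\pi_{s,t}},\qquad\bar\lambda=\sum_s\alpha_sq_{t-s},$$
where the sums run over plays of that type. An empty type contributes nothing below.

We have $KL(\mathrm{Bernoulli}(p),\mathrm{Poisson}(p))=p+(1-p)\log(1-p)\le p^2$. By data processing, a sum of independent Bernoulli variables with parameters $p_s$ has divergence at most $\sum_sp_s^2$ from $\mathrm{Poisson}(\lambda)$. Changing the reference to $\mathrm{Poisson}(\bar\lambda)$ adds
$$\lambda\log(\lambda/\bar\lambda)-\lambda+\bar\lambda\le(\lambda-\bar\lambda)^2/\bar\lambda.$$

To bound the expectation of the last expression, fix $t$ and use the filtration that reveals each play's reward and delay when the play is made. The partial sums $\Sigma_s$ of $\lambda-\bar\lambda$ form a martingale with increments bounded by $v/n$. Let $N_s$ count the plays of the given type up to time $s$, and read $0/0$ as 0. A play of that type increases $\Sigma_s^2/N_s$ in conditional expectation by at most $(v/n)^2/N_s$, and other plays leave it unchanged. Hence
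$$E\big[\Sigma_{t-1}^2/N_{t-1}\big]\le(v/n)^2(1+\log n).$$
Since $\bar\lambda\ge N_{t-1}v/(8n)$, we obtain
$$E\big[(\lambda-\bar\lambda)^2/\bar\lambda\big]\le8(v/n)(1+\log n).$$

Sum over both types and all $t\le n$. By the chain rule and convexity of the divergence,
$$KL(\text{I},\text{II})\le v^2+16v(1+\log n)\le Cc_1.\tag{7}$$

**Step 2: From Model II to Model III.** Put $\gamma_t=\sum_{s<t:\,j_s=j}q_{t-s}$. Since $Q_0=\rho$, the conditional law of $X_t$ in Model II is
$$\rho*\mathrm{CP}\big((H(t)+h_t)\rho+\gamma_t(Q_\epsilon-Q_0)\big).$$
Model III omits the last term. By Lemma 3, the divergence at step $t$ is at most $200\epsilon^2\gamma_t^2$.

Stop both models as soon as arm $j$ has been chosen more than $3n/(2K)$ times. The stopped history determines $E_j$, and before stopping $\gamma_t\le3v/(2K)$. By (1), the stopped histories satisfy
$$KL(\text{II},\text{III})\le450\,\epsilon^2v^2n/K^2\le Cc_1.\tag{8}$$

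**Step 3: A random delay distribution.** Set
$$w=\lceil(n/v)^{2/3}\rceil,\qquad t_i=1+iw,\qquad\beta=2\log(200T),\qquad\sigma=\frac{vw}{4n\sqrt\beta}.$$
For each $i\ge0$ with $t_i\le n$, draw $\zeta_i$ independently from the normal distribution with mean $3vw/(4n)$ and variance $\sigma^2$. Put $q_u=\zeta_i/w$ for $t_i\le u<t_{i+1}$. Entries with $u\ge n$ serve only to define $H$ on the last block.

The vector $q$ is admissible except with probability $2ne^{-\beta/2}\le0.01$. The function $H$ is linear on $[t_i,t_{i+1}]$, and $H(t_{i+1})-H(t_i)=\zeta_i$.

Extend Model III to all values of $\zeta$ by replacing the index of $Q$ with its positive part. Let $P_j$ be this model averaged over $\zeta$. Let $P_0$ be the same model with $\epsilon=0$.

To compare $P_0$ with $P_j$, add a variable to the history just after $j_{t_i}$ is chosen:
$$\tilde H_{i+1}=\begin{cases}H(t_{i+1})&\text{under }P_0,\\ H(t_{i+1})+h_{t_i}&\text{under }P_j.\end{cases}$$
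The policy ignores these variables, and adding them can only increase the divergence. Put $\tilde H_0=0$, and $h_t=0$ for $t\le0$. Let $S_j$ count the times in $[1,n]$ at which the policy moves into or out of arm $j$, including time 1 if $j_1=j$. The budget gives
$$\sum_jS_j\le2S+1\le3S.$$

Given the enlarged past, $\tilde H_{i+1}-\tilde H_i$ is normal with variance $\sigma^2$ under both laws. The two means differ by $h_{t_i}-h_{t_{i-1}}$. These steps contribute at most $E_0[S_j]\,\epsilon^2/(2\sigma^2)$ to the divergence.

Next let $t=t_i+\omega w$ with $0\le\omega<1$. Given the enlarged past, and before taking the positive part, the index of the law of $X_t$ under $P_0$ is $(1-\omega)\tilde H_i+\omega\tilde H_{i+1}$. Under $P_j$ it is the same expression plus
$$h_t-(1-\omega)h_{t_{i-1}}-\omega h_{t_i}.$$
This difference has absolute value at most $\epsilon$. It vanishes unless the policy moved into or out of $j$ during $(t-2w,t]$, so it is nonzero at most $2wS_j$ times. By Lemma 3, the observations contribute at most $10w\epsilon^2E_0[S_j]$.

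Adding the two contributions and using (1),
$$\frac1K\sum_jKL(P_0,P_j)\le\frac{3S\epsilon^2}K\left(\frac{8\beta n^2}{v^2w^2}+10w\right)\le\frac{CMS\epsilon^2}K\Big(\frac nv\Big)^{2/3}\le Cc_1.\tag{9}$$

**Step 4: Conclusion.** On every history, fewer than $2K/3$ arms are played more than $3n/(2K)$ times. Thus
$$\frac1K\sum_jP_0(E_j)\ge\frac13.$$
Choose $c_1$ small enough that, by Pinsker's inequality, each of (7), (8) and (9) changes this average by at most $0.02$. For (9) we also use Jensen's inequality. Discarding inadmissible $q$ and restoring the truncation cost at most $0.01$ each.

For the actual instances, it follows that
$$E_\zeta\Big[\chi\{q\text{ is admissible}\}\,\frac1K\sum_jP_{j,q}(E_j)\Big]\ge\frac13-0.08>\frac14,$$
where $P_{j,q}$ is the law of the history on the instance with special arm $j$ and vector $q$. So some $j$ and some admissible $q$ satisfy $P_{j,q}(E_j)\ge\frac14$. On this instance,
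$$E[\mathrm{Reg}_T]\ge\frac14\cdot\frac n4\cdot\frac\epsilon{8L}=\frac{n\epsilon}{128L}.\qquad\square$$
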